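# Counting restricted 2-factors in subcubic graphs – with and without gadgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paluch and Wasylkiewicz used gadgets with half-edges to find optimal 2-matchings without short cycles in subcubic graphs. We ask whether such gadgets can also *count*, and we study this question for 2-factors. Give a 2-factor a factor $\mu\ge 0$ for each of its squares, so that $\mu=0$ counts the square-free ones.

We show that all clusters of short cycles in subcubic graphs have count-preserving matching gadgets if and only if $\sqrt2-1\le\mu\le1$. In this range we get a fully polynomial randomized approximation scheme (FPRAS) for all subcubic graphs. The obstacle at $\mu=0$ is a pair of squares with one common edge, which is harmless in optimization.

For subcubic *bipartite* graphs we determine the approximability for every fixed rational $\mu\ge0$: there is an FPRAS if $\mu\le 3/2$, and approximation is NP-hard if $\mu>3/2$. In particular, the square-free 2-factors of these graphs can be counted approximately although gadgets fail. The algorithms allow edge activities that are vertex-induced on squares.

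## 1 Introduction

A *2-factor* of a graph is a set of edges that meets every vertex exactly twice. Its cycles of length three and four are called *triangles* and *squares*, and both are called *short*. A graph is *subcubic* if all its degrees are at most three.

Paluch and Wasylkiewicz [15] reduced the search for a maximum weight 2-matching without triangles, squares or both in a subcubic graph to one $b$-matching computation. When squares are forbidden, they assume that the weights are vertex-induced on squares. Some short cycles are replaced by gadgets. The others, called *unproblematic*, are removed afterwards by local exchanges. For example, a square that has exactly one edge in common with another square is unproblematic.

Their reduction preserves the optimum but not the number of solutions. Since perfect matchings can be counted approximately [8, 13], it is natural to ask whether better gadgets preserve the number of solutions, and whether one can still count if they do not.

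Fix rational numbers $\tau,\mu\ge0$. For a graph $G$ with positive rational edge *activities* $\lambda_e$, let
$$Z(G)=\sum_{F}\tau^{\#\text{triangles of }F}\,\mu^{\#\text{squares of }F}\prod_{e\in F}\lambda_e ,$$
where $F$ ranges over the 2-factors of $G$ and $0^0=1$. The three restrictions of [15] correspond to $(\tau,\mu)=(0,1),(1,0),(0,0)$. We always assume that the activities are *vertex-induced on squares*, which means that $\lambda_{ab}\lambda_{cd}=\lambda_{bc}\lambda_{da}$ for each square $(a,b,c,d)$ of $G$.

*Subcubic bipartite graphs.* Our main result is a sharp threshold.

**Theorem 1.** *Fix a rational $\mu\geq 0$.*

1. *If $\mu\le3/2$, then $Z(G)$ has an FPRAS on subcubic bipartite graphs with activities vertex-induced on squares.*
2. *If $\mu>3/2$, then approximating $Z(G)$ within a factor of $2$ is NP-hard on subcubic bipartite graphs with unit activities.*

*Gadgets.* A *block* is a maximal cluster of overlapping short cycles, or a vertex on no short cycle. A *gadget* for a block is a weighted graph whose perfect matchings reproduce its contribution to $Z(G)$. Precise definitions are in Sections 3 and 5.

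**Theorem 2.** *Fix rationals $\tau,\mu\ge0$ and consider subcubic graphs with activities vertex-induced on squares. All blocks of all such graphs have gadgets if and only if $\sqrt2-1\le\mu\le1$. In this range $Z(G)$ has an FPRAS. On graphs in which no two squares have exactly one common edge, gadgets and an FPRAS exist for all $0\le\mu\le1$.*

Thus, for $\mu=0$, the squares that need gadgets in [15] also have counting gadgets, and the obstacle comes from the unproblematic ones. To get past it we keep the half-edges but drop the gadgets. We show that for $\mu\le 3/2$ each block of a bipartite graph defines a stable polynomial in its half-edges.

We leave open the approximability on non-bipartite subcubic graphs for $\mu\in[0,\sqrt2-1)\cup(1,3/2]$. We do not count 2-matchings other than 2-factors.

**Related work.** Optimal square-free 2-matchings in bipartite graphs can be found in polynomial time for unit weights [7] and for weights vertex-induced on squares [17]. General weights are NP-hard already in cubic bipartite graphs [1]. For general graphs, Mömke [11] recently solved the weighted triangle-free problem, and Noguchi and Terao [12] gave a PTAS for the square-free one. We know of no earlier FPRAS for square-free 2-factors. In subcubic graphs, the case $\tau=\mu=1$ amounts to counting perfect matchings.

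We borrow the following ideas.

- The two global vertices of our gadget come from [15]. Gadgets for the complement of the solution appear in [16].
- The inequality that rules out gadgets is a case of McQuillan's windability [10]. Matching gadgets with four terminals were studied by Cai and Liu [2].
- The inequality behind our hardness proof is the one under which Cai, Liu and Lu [3] proved the six-vertex model hard.
- The Markov chain method of Section 6 is not ours. It combines the annealing of [8] with a flow that is built one pair at a time and controlled by a quadratic form with one positive eigenvalue. We recall this flow from work on common bases of two matroids [14]. Restricted Poincaré inequalities for the chain of [8] appear in [4]. We give a complete proof of the version we need.

Our contribution is the exact analysis of overlapping squares and the two thresholds that follow from it.

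## 2 Preliminaries

Graphs are simple. We assume that every vertex of $G$ has degree two or three, since otherwise $Z(G)=0$. The complement $N=E\setminus F$ of a 2-factor is a matching that covers exactly the vertices of degree three, and every such matching arises in this way. A cycle belongs to $F$ exactly when $N$ ***misses*** it, that is, contains none of its edges.

An ***FPRAS*** returns, with probability at least $3/4$, an estimate within a factor $e^{\pm\varepsilon}$ of the true value. Its running time is polynomial in the input size and $1/\varepsilon$.

**Theorem 3** ([13], see also [9]). *There is an FPRAS for the number of perfect matchings of a graph.*

This extends to nonnegative rational edge weights in the standard way: clear denominators and simulate an integer weight $W$ by a graph of size $O(\log W)$. We use Theorem 3 only for Theorem 2.

A homogeneous polynomial with nonnegative coefficients is ***stable*** if it is identically zero or has no zero with all variables in the open upper half-plane.

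**Theorem 4** (see [5]). *A quadratic form with nonnegative coefficients is stable if and only if its matrix has at most one positive eigenvalue. Stability is preserved by:*

- *products and derivatives in nonnegative directions;*
- *substituting linear forms with nonnegative coefficients, possibly zero, for variables;*
- *deleting all monomials that are not multiaffine;*
- *replacing every monomial of a multiaffine polynomial by the product of the variables that it omits.*

## 3 Outline of the Algorithms

**Definition 1.** A ***block*** of $G$ is the vertex set of a component of the union of all short cycles, or a single vertex on no short cycle. An edge between two blocks is a ***link***, and it is a ***leg*** of both. The ***ladder*** $L_k$, for $k\geq1$, is the $2\times(k+1)$ grid. It has $k$ squares, $k+1$ ***rungs*** and four ***corners***. Its other edges are ***rails***.

For a set $S$ of legs of a block $B$, consider the edge sets $N_B$ of $G[B]$ such that $N_B\cup S$ meets each $v\in B$ exactly $\deg_G(v)-2$ times. Give $N_B$ a factor $1/\lambda_e$ for each of its edges. Give it also a factor $\tau$ or $\mu$ for each triangle or square of $G[B]$ that it misses. The total weight $\varphi_B(S)$ defines the ***signature*** of $B$. Each short cycle lies in one block, so
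$$Z(G)=\Big(\prod_{e\in E}\lambda_e\Big)\sum_{S\subseteq\text{links}}\ \prod_{e\in S}\lambda_e^{-1}\prod_B\varphi_B\big(S\cap\mathrm{legs}(B)\big).\tag{1}$$

**Claim 1.** *A block either has at most three legs, or induces a ladder with one leg at each corner. All signatures can be computed in polynomial time.*

*Proof.* Single vertices are trivial. Build any other block by adding its short cycles one at a time, each meeting the union $K$ of the previous ones. Since $K$ has minimum degree at least two and $G$ is subcubic, a new cycle shares an edge with $K$. Hence it adds paths with distinct ends in $K$ and with $j\le2$ inner vertices.

Each such path changes the number of vertices of degree two in $K$ by $j-2\le 0$. This number starts at three or four, and it bounds the number of edges of $G$ leaving $V(K)$.

If the block has four legs, then the first cycle is a square and $j=2$ always. So each path closes a square on an edge whose two ends have degree two in $K$. This produces a ladder, and its legs leave no room for further edges.

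In every case the vertices are added $O(1)$ at a time, with at most four edges leaving the current set. Each constraint and each weight factor involves only edges at bounded distance from each other. Dynamic programming over the states of the $O(1)$ edges near the current cut therefore computes the signature. ∎

**Algorithm 1.** Approximating $Z(G)$.

*Step 1.* Find the blocks and their signatures.

*Step 2.* In the cases covered by Theorem 2, replace each block by a gadget and count perfect matchings (Section 5).

*Step 3.* Otherwise, if $G$ is bipartite and $\mu\le3/2$, cut each link into two half-edges. Estimate (1) with a Markov chain in which the two halves of a link may disagree (Section 6).

Blocks with at most three legs cause no difficulty in either step, so we begin with ladders.

## 4 Ladders

Consider a block that induces $L_k$ and has four legs. There are positive rationals $\rho_v$ with $1/\lambda_{uv}=\rho_u\rho_v$ on all its edges. To see this, define them along the tree formed by the rungs and the top rails. The condition on each square then gives the equation for its bottom rail.

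Hence the activities only multiply $\varphi_B(S)$ by a constant and by $\rho_v$ for each corner $v$ whose leg is not in $S$. In the rest of this section the activities are $1$.

Colour the ladder properly in black and white, and give each leg the colour of its corner. If $\varphi_B(S)>0$, then $S$ has equally many black and white legs. Suppose that $S$ consists of one black and one white leg at different ends. Then $N_B$ is forced and contains one rail of every square, so $\varphi_B(S)=1$. We denote the remaining values as follows.

| $S$ | all four legs | the two legs at one end | $\emptyset$ |
|---|---|---|---|
| $\varphi_B(S)$ | $p_k$ | $q_k$ | $r_k$ |

In these three cases each square has both or neither of its rails in $N_B$. Put $h_i=1$ if the $i$-th square has both, and $h_i=0$ otherwise. Let $h_0$ and $h_{k+1}$ describe the two pairs of legs in the same way. The possible sequences $h$ are those without two consecutive ones. The $i$-th square is missed exactly when $h_{i-1}=h_{i+1}=1$.

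Index coordinates by $(h_k,h_{k+1})=00,01,10$, and put
$$\mathbf M=\begin{pmatrix}1&0&1\\1&0&\mu\\0&1&0\end{pmatrix},\qquad u=\mathbf M^k\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad v=\mathbf M^k\begin{pmatrix}1\\1\\0\end{pmatrix}.$$
The vectors $u$ and $v$ count the weighted sequences with $h_0=1$ and $h_0=0$, respectively. Thus $p_k=u_2$, $q_k=u_1+u_3=v_2$ and $r_k=v_1+v_3$. In particular $q_k\ge1$, and
$$(p_1,q_1,r_1)=(\mu,1,2),\qquad(p_2,q_2,r_2)=(1,1+\mu,3).\tag{2}$$

Write $\nu=1-\mu$. The characteristic polynomial of $\mathbf M$ is $\chi(\xi)=\xi^3-\xi^2-\mu\xi-\nu$. With $q_0=1$, this gives
$$q_{k+1}=q_k+\mu q_{k-1}+\nu q_{k-2}\qquad(k\ge2).\tag{3}$$

We need to control $D_k=(-1)^{k+1}(p_kr_k-q_k^2)$. Define the signed minors
$$x_k=(-1)^k(u_1v_2-u_2v_1),\quad y_k=(-1)^{k}(u_3v_2-u_2v_3),\quad z_k=(-1)^{k}(u_3v_1-u_1v_3).$$
Expanding gives $D_k=x_k+y_k$, $(x_0,y_0,z_0)=(0,1,1)$ and
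$$x_{k+1}=(\mu-1)z_k,\qquad y_{k+1}=x_k+\mu y_k,\qquad z_{k+1}=x_k+y_k.\tag{4}$$
With $D_{-2}=0$ and $D_{-1}=D_0=1$, we have $z_k=D_{k-1}$ and $x_k=-\nu D_{k-2}$. Hence
$$D_k=\mu D_{k-1}-\nu D_{k-2}-\nu^2D_{k-3}\qquad(k\ge1).\tag{5}$$
The first values are $D_1=2\mu-1$ and $D_2=(1+\mu)^2-3$.

**Claim 2.** *If $\sqrt2-1\le\mu\le1$, then $|p_kr_k-q_k^2|\le1$ for all $k\ge1$.*

*Proof.* We have $|D_k|\le1$ for $-2\le k\le2$. It suffices to write each later $D_k$ as a combination of earlier terms whose coefficients have absolute values summing to at most $1$. Put $c=\nu-\mu^2$. Substituting (5) into itself once and then again gives, for $k\ge3$,
$$D_k=-cD_{k-2}-\nu D_{k-3}-\mu\nu^2D_{k-4},\tag{6}$$
$$D_k=-(c\mu+\nu)D_{k-3}+\nu(c-\mu\nu)D_{k-4}+c\nu^2D_{k-5}.\tag{7}$$

If $\mu\le1/2$, then $\mu\nu\le c\le\mu$, where the second inequality is equivalent to $\mu\ge\sqrt2-1$. The sum for (7) is $c+\nu+(c-\mu)\nu^2\le1$.

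If $\mu\ge1/2$, we use (6). For $c\ge0$ we have $c\le1/4$, so the sum is at most $\frac14+\frac12+\frac18$. For $c<0$ the sum is $\mu^2+\mu\nu^2\le\mu$. ∎

**Claim 3.** *If $0\le\mu\le3/2$, then $(q_k-1)^2\le p_kr_k\le(q_k+1)^2$ for all $k\ge1$.*

*Proof.* For $k\le2$ this follows from (2). For $k\ge3$ we prove the stronger bound $|D_k|\le2q_k-1$.

*Case 1: $\mu\le1$.* By (3), the sequence $q_k$ is nondecreasing. We have $|D_k|\le q_{k+1}$ for $k=0,1,2$. The same follows for $k\ge3$ by induction:
$$|D_k|\le\mu q_k+\nu q_{k-1}+\nu^2q_{k-2}\le q_k+\nu q_{k-2}\le q_{k+1}.$$
For $k\ge3$, equation (3) also gives $q_k\ge q_{k-1}+1$. Therefore $q_{k+1}\le q_k+q_{k-1}\le2q_k-1$.

*Case 2: $1\le\mu\le3/2$.* All quantities in (4) are nonnegative. Mark values at $\mu=3/2$ with a star, and put $\xi_\pm=1\pm1/\sqrt2$. Solving (3) and (5) gives
$$q_k^*=\tfrac{5+4\sqrt2}{14}\,\xi_+^k+\tfrac{5-4\sqrt2}{14}\,\xi_-^k+\tfrac27(-1)^k,$$
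$$D_k^*=\tfrac{16+11\sqrt2}{28}\,\xi_+^k+\tfrac{16-11\sqrt2}{28}\,\xi_-^k-\tfrac17\big(-\tfrac12\big)^k.$$
For $k\ge3$ we have $\xi_+^k>4$, $q_k^*\ge0.76\,\xi_+^k-0.29$ and $D_k^*\le1.13\,\xi_+^k+0.02$. Hence $D_k^*\le\frac53q_k^*$.

Now put $\theta=2\mu/3\le1$. Then $\mu-1\le\theta^3/2$, because $(\theta-1)^2(\theta+2)\ge0$. Induction on (4) gives
$$x_k\le\theta^{k+1}x_k^*,\qquad y_k\le\theta^ky_k^*,\qquad z_k\le\theta^{k-1}z_k^*,$$
so $D_k\le\theta^kD_k^*$. Moreover $\mathbf M\ge\theta\mathbf M^*$ entrywise, so $q_k\ge\theta^kq_k^*$.

For $k\ge3$ we also have $q_k\ge3$, since this holds at $\mu=1$ and $q_k$ is nondecreasing in $\mu$. Thus $0\le D_k\le\frac53q_k\le2q_k-1$. ∎

**Claim 4.** *If $\mu>3/2$, then $p_kr_k>(q_k+1)^2$ for all sufficiently large odd $k$.*

*Proof.* The matrix $\mathbf M$ is nonnegative and primitive. If $\xi_1>1$ is its Perron root, then $q_k=O(\xi_1^k)$. Since $\chi(-1)=2\mu-3>0$, it also has an eigenvalue $\xi_2<-1$.

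The matrix of (4) is similar to minus the exterior square of $\mathbf M$, so it has the eigenvalue $\xi_1|\xi_2|$. This matrix is also nonnegative and primitive. By the Perron–Frobenius theorem, $D_k=\Omega\big((\xi_1|\xi_2|)^k\big)$. For large odd $k$ we get $p_kr_k-q_k^2=D_k>2q_k+1$. ∎

## 5 Gadgets in subcubic graphs

**Definition 2.** A ***gadget*** for a block $B$ is a graph with nonnegative edge weights and a distinct ***terminal*** for each leg, together with a constant $c_B>0$. For every set $S$ of legs, deleting the terminals of $S$ must leave a graph whose perfect matchings have total weight $\varphi_B(S)/c_B$.

**Claim 5.** *A block with at most three legs and a nonzero signature has a gadget.*

*Proof.* All sets $S$ with $\varphi_B(S)>0$ have the same parity. Fix one of them, $X$, and put $c_B=\varphi_B(X)$. For a leg $i\in X$, let $i^*$ be its terminal. For a leg $i\notin X$, let $i^*$ be a new vertex joined to its terminal by an edge of weight $1$. Join $i^*$ and $j^*$ by an edge of weight $\varphi_B(X\triangle\{i,j\})/c_B$.

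After the terminals of $S$ are deleted, exactly the vertices $i^*$ with $i\in S\triangle X$ must be matched among themselves. There are at most three of them, so the total weight is as required. ∎

**Claim 6.** *Let $B$ induce $L_k$ and have four legs. If $p_k>0$ and $|p_kr_k-q_k^2|\le1$, then $B$ has a gadget. It also has one if $k=1$ and $\mu=0$.*

*Proof.* We may assume unit activities, because the factor $\rho_v$ can be put on all gadget edges at the terminal $v$. Omit the index $k$ and put $\gamma=(q^2+1-pr)/2\in[0,1]$.

Let $a,b$ be the terminals at one end and $c,d$ those at the other, with $a,c$ black. Add two global vertices $u^1,u^2$ and the following edges.

| $u^1u^2$ | $u^1a$ | $u^1c$ | $u^2b$ | $u^2d$ | $ab$ | $cd$ | $cb$ |
|---|---|---|---|---|---|---|---|
| $p$ | $1$ | $\gamma$ | $1$ | $1$ | $\frac{q-1}p$ | $\frac{q-\gamma}p$ | $\frac{1-\gamma}p$ |

The total weight of perfect matchings depends on which terminals remain:

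- if none remains, it is $p$;
- if $\{a,b\}$ or $\{c,d\}$ remains, it is $q$;
- if $\{a,d\}$ or $\{c,b\}$ remains, it is $1$;
- if all four remain, it is
$$\frac{(q-1)(q-\gamma)+(q-\gamma)+(1-\gamma)+\gamma(q-1)}p=\frac{q^2+1-2\gamma}p=r.$$

All other cases give $0$, as the gadget is bipartite.

For $k=1$ and $\mu=0$ we have $p=0$ and $\gamma=1$. Giving $ab,cd,cb$ the weights $0,1,1$ then yields the required values. ∎

**Claim 7.** *If a block that induces $L_k$ and has four legs has a gadget for unit activities, then $p_kr_k\le q_k^2+1$.*

*Proof.* Take a perfect matching of the gadget and one of the gadget without its terminals. Their symmetric difference contains a path from the terminal $a$ to another terminal $j$. Switch both matchings along this path. One now omits exactly $a$ and $j$, and the other omits exactly the other two terminals.

This map is injective and preserves the product of the weights. Summing over $j$ gives $p_kr_k\le q_k^2+1+0$. ∎

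*Proof of Theorem 2.* By (2), Claim 7 gives $2\mu\le2$ for $k=1$ and $3\le(1+\mu)^2+1$ for $k=2$. Both ladders occur as blocks with four legs: join their corners in pairs by long paths. So the condition $\sqrt2-1\le\mu\le1$ is necessary.

Conversely, in this range Claims 1, 2, 5 and 6 give gadgets for all blocks with nonzero signature. A zero signature is realized by any graph with an isolated non-terminal vertex. If no two squares have exactly one common edge, then only $k=1$ occurs, and Claim 6 applies for all $\mu\in[0,1]$.

For each link $e$, join its two terminals by an edge of weight $1/\lambda_e$. By (1), $Z(G)$ is a known multiple of the total weight of the perfect matchings of the resulting graph. Theorem 3 completes the proof. ∎

## 6 Subcubic bipartite graphs with $\mu\le3/2$

Let $G$ be bipartite, with black and white vertices. We first find a 2-factor of positive weight. For $\mu>0$ this is a matching problem, and for $\mu=0$ we use the algorithm of [15]. If there is none, we return $0$.

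Cut each of the $m$ links into a ***pair*** of ***half-edges***. For a matching $N$, select the half-edge at the black end of each link in $N$, and the half-edge at the white end of each other link. Sets of links thus correspond to ***transversals***, the sets with exactly one half-edge from each pair.

Each block reads its own half-edges by this rule, so its signature becomes a multiaffine polynomial in them. We put the factor $1/\lambda_e$ of a link on its black half-edge. Let $f(S)$ be the coefficient of a set $S$ of half-edges in the product of these polynomials. By (1), it suffices to estimate
$$Z=\sum_{T\text{ transversal}}f(T).$$

**Claim 8.** *If $\mu\le3/2$, then the polynomial with coefficients $f$ is homogeneous of degree $m$ and stable.*

*Proof.* For a given block, the number of black legs in $N$ minus the number of white legs in $N$ is determined by the degrees in $G$. So the polynomial of the block is homogeneous. With at most three variables it is a monomial, a linear form or the complement of a linear form, and hence stable.

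Up to positive scalings, the polynomial of a ladder is
$$pX_1X_2+rY_1Y_2+q(X_1Y_2+X_2Y_1)+X_1Y_1+X_2Y_2,$$
where $X_i$ and $Y_i$ are the black and white half-edges at the $i$-th end. Put $X_\pm=X_1\pm X_2$ and $Y_\pm=Y_1\pm Y_2$. Four times the polynomial equals
$$\big[pX_+^2+2(q+1)X_+Y_++rY_+^2\big]-\big[pX_-^2+2(q-1)X_-Y_-+rY_-^2\big].$$
By Claim 3, the first bracket has at most one positive eigenvalue and the second is positive semidefinite. So this polynomial is stable too.

The product over all blocks is therefore stable. It has degree $m$, since some transversal has positive weight. ∎

Part 1 of Theorem 1 now follows from the next statement.

**Theorem 5.** *Let $2m$ elements be split into $m$ pairs. Let $f\geq0$ be the coefficient function of a stable multiaffine polynomial of degree $m$ in these elements. Suppose that its values are rationals computable in polynomial time, that the nonzero ones lie in $[2^{-L},2^L]$, and that a transversal $T_0$ with $f(T_0)>0$ is given. Then $Z$ has a randomized approximation scheme running in time polynomial in the input size, $m$, $L$ and $1/\varepsilon$.*

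The rest of the section proves this. We may assume $m\ge3$.

For distinct pairs $i,j$, the ***class*** $(i,j)$ consists of the sets with no element of pair $i$, both elements of pair $j$, and one element of every other pair. Let $Z_{ij}$ be its total weight and put $K_{ij}=Z_{ij}/Z$. Let $\Omega$ consist of the transversals and the members of all classes.

**Claim 9.** *For distinct pairs $l,i,j$ we have $K_{li}K_{il}\le1/4$ and $K_{li}K_{ij}\le K_{lj}$.*

*Proof.* Identify the two variables within each pair. For each pair other than $l,i,j$, differentiate once and set its variable to zero. Then differentiate once in the variable of $j$. We get a stable quadratic form whose Hessian $H$ has the entries
$$H_{li}=Z,\quad H_{ii}=2Z_{li},\quad H_{ll}=2Z_{il},\quad H_{lj}=2Z_{ij},\quad H_{ij}=2Z_{lj},\quad H_{jj}=0.$$

If $H_{ii}=0$, both claims are trivial. Otherwise the Schur complement $H'$ of $H_{ii}$ is negative semidefinite. The inequality $H'_{ll}\le0$ is the first claim. Furthermore,
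$$H_{lj}-\frac{H_{li}H_{ij}}{H_{ii}}=H'_{lj}\le\sqrt{H'_{ll}H'_{jj}}\le \frac{H_{li}H_{ij}}{H_{ii}}.$$
So $H_{ii}H_{lj}\le2H_{li}H_{ij}$, which is the second claim. ∎

For a set $U$ of elements and a set $R$ of pairs disjoint from $U$, write $f(U;R)=\sum_Tf(U\cup T)$, where $T$ ranges over the transversals of $R$. We will use the following property.

$(*)$ *If $|U|+|R|=m+2$, then the matrix on $U$ with zero diagonal and off-diagonal entries $f(U\setminus\{i,j\};R)$ has at most one positive eigenvalue.*

To obtain $(*)$ from Theorem 4, apply $\partial_x+\partial_y$ for each pair $\{x,y\}\in R$, set all variables outside $U$ to zero, and complement the monomials within $U$.

A ***hub*** is a transversal together with one more element. All $m$-element subsets of a hub lie in $\Omega$. For a hub $Y$ and a function $g:\Omega\to\mathbb R$, put
$$\mathcal D_Y(g)=\sum_{\{S,S'\}}\min\{f(S),f(S')\}\,\big(g(S)-g(S')\big)^2,$$
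where $S,S'$ range over the $m$-element subsets of $Y$. Let $\mathcal D(g)$ be the sum of $\mathcal D_Y(g)$ over all hubs.

**Claim 10.** *Let $R$ be a set of pairs. Let $W$ consist of both elements of one pair outside $R$ and one element of every other pair outside $R$. Let $s,t\in W$ be distinct. For $j\in\{s,t\}$, assume that $Z_j=f(W-j;R)$ is positive, and let $g_j$ be the $f$-weighted mean of $g$ over the sets counted by $Z_j$. Put*
$$Q=\sum_{e\in R}f\big((W\setminus\{s,t\})\cup e;\,R-e\big).$$
*Then, with $T$ ranging over the transversals of $R$,*
$$(g_s-g_t)^2\le\Big(\frac1{Z_s}+\frac1{Z_t}+\frac{2Q}{Z_sZ_t}\Big)\sum_T\mathcal D_{W\cup T}(g).$$

*Proof.* We may assume that $f$ is positive on all $m$-element sets. Indeed, add $\delta$ times the sum of all variables to each variable, and take the multiaffine part. This preserves stability and makes all coefficients positive. The claimed inequality passes to the limit $\delta\to0$.

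*The flow.* Let $R=\{e_1,\dots,e_d\}$ and $R_k=\{e_{k+1},\dots,e_d\}$. A *node* of level $k$ is a transversal $\sigma$ of $e_1,\dots,e_k$. Its *slots* are $s$, $t$ and the elements of $\sigma$. For a slot $j$, put $a_j(\sigma)=f((W\cup\sigma)-j;R_k)$. We define numbers $h_j(\sigma)$ such that
$$\sum_ja_j(\sigma)h_j(\sigma)=0.\tag{8}$$

At the root put $h_s=1/Z_s$ and $h_t=-1/Z_t$. Let $\sigma$ have level $k$ and let $e_{k+1}=\{x,y\}$. The children $\sigma+x$ and $\sigma+y$ inherit the values $h_j$ of the old slots. For these slots $a_j(\sigma)=a_j(\sigma+x)+a_j(\sigma+y)$. So by (8),
$$\Delta:=\sum_{j\text{ old}}a_j(\sigma+x)h_j=-\sum_{j\text{ old}}a_j(\sigma+y)h_j.$$
The new slot has the same weight $\alpha=f(W\cup\sigma;R_{k+1})$ in both children. Setting $h_x=-\Delta/\alpha$ and $h_y=\Delta/\alpha$ preserves (8).

Define the *energy* of a level as $\sum_\sigma\sum_ja_jh_j^2$. Splitting $\sigma$ increases it by $2\Delta^2/\alpha$.

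*The increase at one node.* For $l>k$, let $b^l(\sigma)$ be the matrix on the slots with zero diagonal and off-diagonal entries
$$b^l_{ij}(\sigma)=f\big(((W\cup\sigma)\setminus\{i,j\})\cup e_l;\ R_k-e_l\big).$$
Apply $(*)$ to $W\cup\sigma\cup\{x,y\}$ and $R_{k+1}$. Let $C$ be the principal submatrix on the old slots together with $x$ and $y$. On the old slots it equals $b^{k+1}(\sigma)$, and
$$C_{jx}=a_j(\sigma+y),\qquad C_{jy}=a_j(\sigma+x),\qquad C_{xy}=\alpha.$$

Put $u=\mathbf 1_x+\mathbf 1_y$ and $v=h(\sigma)-(\Delta/\alpha)(\mathbf 1_x-\mathbf 1_y)$. Then $u^{\mathsf T}Cu=2\alpha>0$, and $u^{\mathsf T}Cv=0$ by (8). Since $C$ has only one positive eigenvalue, $v^{\mathsf T}Cv\le0$. Expanding this gives
$$2\Delta^2/\alpha\le-h(\sigma)^{\mathsf T}b^{k+1}(\sigma)\,h(\sigma).\tag{9}$$

*The increase over a level.* For fixed $l$, the sum of $h^{\mathsf T}b^lh$ over the nodes of level $k$ is the same for all $k<l$. Indeed, the entries between old slots add up over the two children. The terms with a new slot cancel, because $b^l_{jx}(\sigma+x)=b^l_{jy}(\sigma+y)$ and $h_x=-h_y$.

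At the root this sum equals $-2b^l_{st}(\emptyset)/(Z_sZ_t)$. Summing (9) over all nodes shows that the energy of the last level is at most $1/Z_s+1/Z_t+2Q/(Z_sZ_t)$.

*The last level.* A node of level $d$ gives a hub $Y=W\cup\sigma$, with $a_j=f(Y-j)$. We have
$$g_s-g_t=\sum_Y\sum_ja_jh_j\,g(Y-j).$$
To see this, note that a set $Y-j$ with $j\in\sigma$ occurs in exactly two of these hubs, with opposite values of $h$.

By (8), we may subtract $g(Y-j^*)$ from every value of $g$ in the inner sum, where $j^*$ is a slot of largest weight. Moreover $\sum_ja_j(g(Y-j)-g(Y-j^*))^2\le\mathcal D_Y(g)$. The Cauchy–Schwarz inequality and the energy bound now give the claim. ∎

Call $f$ ***balanced*** if all $K_{ij}\le4$. An ***atom*** is a single transversal or a whole class, so the atoms partition $\Omega$. We ignore atoms of weight zero. Write $g_A$ for the $f$-weighted mean of $g$ on an atom $A$, and $\bar g$ for its weighted mean on all transversals.

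**Claim 11.** *If $f$ is balanced and scaled so that $Z=1$, then*
$$\sum_Af(A)\,|g_A-\bar g|\le60m^4\sqrt{\mathcal D(g)}.$$

*Proof.* Put $J=\sqrt{8m\mathcal D(g)}$.

First consider the transversals. Reveal a random transversal pair by pair, and follow the conditional expectation of $g$. For step $k$ and a history $\sigma$, use Claim 10 with $\{s,t\}$ the $k$-th pair, $W=\sigma\cup\{s,t\}$, and $R$ the later pairs. The contribution of $\sigma$ to the expected absolute increment is zero if $Z_sZ_t=0$. Otherwise it is
$$\frac{2Z_sZ_t}{Z_s+Z_t}|g_s-g_t|\le\Big((Z_s+Z_t+2Q)\sum_T\mathcal D_{W\cup T}(g)\Big)^{1/2}.$$

Over all $\sigma$, the numbers $Z_s+Z_t$ sum to $1$, and the numbers $Q$ sum to $\sum_{e>k}Z_{ke}\le4(m-1)$. Different histories use different hubs. By Cauchy–Schwarz, step $k$ contributes at most $J$. Hence
$$\sum_{T\text{ transversal}}f(T)\,|g(T)-\bar g|\le mJ.\tag{10}$$

Now let $A$ be the class $(i,j)$. Choose $s$ in pair $i$ and $t'$ in pair $j$ such that the transversals containing both have weight at least $1/4$. Let $t$ be the other element of pair $j$. Use Claim 10 with $W=\{s,t,t'\}$ and $R$ the other pairs.

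Here $g_s=g_A$, $Z_s=f(A)\le4$, $Z_t\ge1/4$ and $Q\le\sum_{e\in R}Z_{ie}\le4(m-2)$. This gives $f(A)|g_A-g_t|\le4J$. By (10), $|g_t-\bar g|\le4mJ$. Thus each class contributes at most $20mJ$, and the total over all atoms is at most $20m^3J\le60m^4\sqrt{\mathcal D(g)}$. ∎

For $0<\eta\le1/(4m^2)$, let $\pi$ be the distribution on $\Omega$ proportional to $f$ on transversals and to $\eta f$ on classes. We use the lazy Metropolis chain for $\pi$. With probability $1/2$ it stays put. Otherwise it proposes to exchange a uniform element of the current set for a uniform element outside it. Proposals outside $\Omega$ are rejected.

**Claim 12.** *Let $f$ be balanced. Start the chain at a random transversal that equals each $T$ with probability at most $2f(T)/Z$. After $\ell$ steps, the law of the current atom is within total variation distance $170m^5/\sqrt{\eta\ell}$ of its law under $\pi$.*

*Proof.* Scale $f$ so that $Z=1$. The normalizing constant of $\pi$ lies in $[1,2]$. So the initial density with respect to $\pi$ is at most $4$, and its squared $L^2(\pi)$ norm is at most $4$.

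Let $g$ be the density after $\ell$ steps. Every eigenvalue $\xi$ of the chain lies in $[0,1]$ and satisfies $(1-\xi)\xi^{2\ell}\le1/(2\ell)$. Hence the Dirichlet form of $g$ is at most $2/\ell$. It is also at least $\eta\mathcal D(g)/(4m^2)$. Therefore $\mathcal D(g)\le8m^2/(\eta\ell)$.

An atom $A$ has probability $\pi(A)g_A$ after $\ell$ steps, and these probabilities sum to $1$. So $|\bar g-1|\le\sum_A\pi(A)|g_A-\bar g|$, which gives
$$\tfrac12\sum_A\pi(A)|g_A-1|\le\sum_A\pi(A)|g_A-\bar g|.$$
Since $\pi(A)\le f(A)$, Claim 11 completes the proof. ∎

*Proof of Theorem 5.* Assume $\varepsilon\leq1$. For $k=0,\dots,\Lambda$, put $\beta_k=(1+\frac1{2m})^{k-\Lambda}$, where $\Lambda$ is the least integer with $\beta_0\le\varepsilon\,2^{-2L-2m-2}$. Stage $k$ uses the weights
$$f_k(S)=f(S)\,\beta_k^{|S\setminus T_0|}\prod_{\text{pairs }e}\omega_{k,e}^{\,1-|S\cap e|}.$$
The numbers $\omega_{k,e}>0$ are chosen below, starting from $\omega_{0,e}=1$. Each $f_k$ is stable, and the last product is $1$ on transversals.

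Let $Z_k$ be the total $f_k$-weight of the transversals, and let $P_k$ be the corresponding distribution on them. Then $Z_\Lambda=Z$. Replacing $\beta_k$ by $\beta_{k+1}$ multiplies each weight by a number in $[1,2]$, so $P_k\le2P_{k+1}$.

At stage $0$, the sets other than $T_0$ have total weight at most $\varepsilon f(T_0)/4$. Hence $f_0$ is balanced, $P_0(T_0)\ge1/2$, and $f(T_0)$ approximates $Z_0$ within a factor $1+\varepsilon/4$.

Suppose that $f_0,\dots,f_k$ are known and balanced.

*Sampling.* Start at $T_0$ and run the chains for $f_0,\dots,f_k$ in turn. Use $\eta=\delta/(4m^2)$, and run each chain long enough for the error in Claim 12 to be at most $\delta$. If a run ends outside the transversals, stop and return $T_0$. The classes have stationary probability at most $\delta$. By induction on the stage, the output is within total variation distance $O((k+1)\delta)$ of $P_k$. Every sample below is generated independently in this way.

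*Rebalancing.* Starting from such samples, run the chain for $f_k$ with $\eta=1/(4m^2)$. Under $\pi$, the transversals have probability at least $1/2$, and the class $(i,j)$ has $\eta K_{ij}$ times that probability. By Claim 12, polynomially many runs estimate every number
$$w_j=\max\{1,\ \max_{i\neq j}K_{ij}\}$$
within $1/4$, with high probability. Call the estimates $\hat w_j$.

Claim 9 gives $K_{ij}w_i\le w_j$, and hence $K_{ij}\hat w_i/\hat w_j\le5/3$. Set $\omega_{k+1,j}=\omega_{k,j}\hat w_j$. This multiplies $K_{ij}$ by $\hat w_i/\hat w_j$, and the change of $\beta$ multiplies it by at most $2$. So $f_{k+1}$ is balanced.

*Estimating.* The ratio $Z_{k+1}/Z_k$ is the $P_k$-mean of $(1+\frac1{2m})^{|T\setminus T_0|}$, a number in $[1,2]$. We estimate it from samples within a factor $e^{\pm\varepsilon/(2\Lambda)}$.

By Hoeffding's inequality, polynomial sample sizes and an inverse polynomial $\delta$ make each stage fail with probability at most $1/(4\Lambda)$, given that the earlier stages succeeded. We return $f(T_0)$ times the product of the estimated ratios. All numbers have polynomial length, and the number $\Lambda$ of stages is polynomial. ∎

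## 7 Subcubic bipartite graphs with $\mu>3/2$

*Proof of part 2 of Theorem 1.* By Claim 4, we can fix $k$ such that $p=p_k$, $q=q_k$ and $r=r_k$ satisfy
$$\vartheta:=\frac{q+1}{\sqrt{pr}}<1.$$

A ***chain*** consists of $\ell$ copies of $L_k$, where the two white corners of each copy are joined to the two black corners of the next by two disjoint edges. The chain has two black legs at its first copy and two white legs at its last.

In each copy, $N$ contains equally many black and white legs. So this number is constant along the chain, and we call it the *type* of the chain. Type $2$ contributes $p^\ell$ and type $0$ contributes $r^\ell$. Each of the four leg patterns of type $1$ contributes an entry of a product of $\ell$ nonnegative $2\times2$ matrices with row sums $q+1$. Such an entry is at most $(q+1)^\ell$.

We reduce from 3-dimensional matching with every element in at most three triples, which is NP-complete [6]. Let the ground sets $X,Y,W$ have size $n$ each, and let there be $M$ triples. Take a white vertex for each element of $X\cup Y$, and two black vertices $w,w'$ for each $w\in W$. For each triple $(x,y,w)$, take a chain and attach its black legs to $x,y$ and its white legs to $w,w'$. Call this bipartite graph $\Gamma$.

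Since $\Gamma$ has an even number of vertices, $\sum_v(3-\deg_\Gamma v)$ is even. Pair up the missing edge ends. Join each pair by a new path of length five or six, possibly closed, with the parity that keeps the graph bipartite. The resulting graph $G$ is subcubic and bipartite, and its only squares are those of the ladders. The new paths lie in every 2-factor, so the complements of the 2-factors of $G$ are exactly the perfect matchings of $\Gamma$.

Put $Z^*=(p^nr^{M-n})^\ell$. If a 3-dimensional matching exists, give its chains type $2$ and all other chains type $0$. This shows that $Z(G)\ge Z^*$.

Suppose that none exists. Consider a perfect matching of $\Gamma$ with $n_i$ chains of type $i$. Then $n_1\ge1$, since otherwise the chains of type $2$ would form a 3-dimensional matching. Counting the legs that cover $X\cup Y$ gives $2n_2+n_1=2n$. Hence $n_2=n-n_1/2$ and $n_0=M-n-n_1/2$.

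The matchings with a given pattern of legs therefore have total weight at most
$$\big(p^{n_2}r^{n_0}(q+1)^{n_1}\big)^\ell=Z^*\vartheta^{\ell n_1}\le Z^*\vartheta^\ell.$$
There are at most $6^M$ patterns. For a suitable $\ell=O(M)$ we get $Z(G)\le Z^*/8$, so an approximation within a factor of $2$ distinguishes the two cases. ∎

## References

[1] K. Bérczi and Y. Kobayashi. An algorithm for $(n-3)$-connectivity augmentation problem: jump system approach. *J. Combin. Theory Ser. B* 102, 2012.

[2] J.-Y. Cai and T. Liu. Counting perfect matchings and the eight-vertex model. *ICALP*, 2020.

[3] J.-Y. Cai, T. Liu and P. Lu. Approximability of the six-vertex model. *SODA*, 2019.

[4] X. Chen, E. Vigoda and X. Yang. Faster FPRAS for the permanent via restricted Poincaré inequalities and coupled flows. arXiv:2608.26599.

[5] Y.-B. Choe, J. Oxley, A. Sokal and D. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Adv. Appl. Math.* 32, 2004.

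[6] M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979. Problem SP1.

[7] D. Hartvigsen. Finding maximum square-free 2-matchings in bipartite graphs. *J. Combin. Theory Ser. B* 96, 2006.

[8] M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.

[9] C. Liu and B. Meng. A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803.

[10] C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880.

[11] T. Mömke. Weighted triangle-free 2-matchings. arXiv:2612.28292.

[12] T. Noguchi and T. Terao. A PTAS for square-free 2-matching. arXiv:2612.02081.

[13] OpenAI. A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math, 2026.

[14] OpenAI. Preprint on approximate counting of common bases of two matroids, 2026. Cited from memory, for credit only; no result of it is assumed.

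[15] K. Paluch and M. Wasylkiewicz. A simple combinatorial algorithm for restricted 2-matchings in subcubic graphs – via half-edges. arXiv:2012.15775.

[16] K. Paluch and M. Wasylkiewicz. Clique-free $t$-matchings in degree-bounded graphs. arXiv:2405.00429.

[17] K. Takazawa. A weighted $K_{t,t}$-free $t$-factor algorithm for bipartite graphs. *Math. Oper. Res.* 34, 2009.
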